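# The cost of a fixed charge when network capacity fluctuates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers a network whose capacities are random, and whose price-taking users must each fix one charge per unit time before the capacities are seen. There are finitely many states, their law is known, and utilities are concave and vanish at zero. Let $\rho$ bound the ratio of each resource's mean capacity to its least capacity. If rates per unit charge are proportionally fair in each state, then for $\rho\ge2$ the worst-case ratio of optimal to equilibrium aggregate utility is exactly $\rho$. An extension of proportional fairness to random rates, defined by a convex–concave minimax problem, reduces the ratio to
$$K(\rho)=\inf_{h>0}\,(1+1/h)\log(1+\rho h)=\log\rho+\log\log\rho+1+o(1),$$
whatever the size or topology of the network. For every $\rho\geq 1$, no rule for turning charges into rates has a better guarantee over all networks and equilibria.

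## 1 Introduction

This paper concerns the second of the two decompositions in Kelly [8]. There each user names a charge per unit time, the network makes rates per unit charge proportionally fair, and an equilibrium maximizes aggregate utility. The motive was an available bit rate service, whose users should not have to face an uncertain price as well as an uncertain rate. Yet the capacities in the theorem are constant. When they fluctuate, the theorem applies only if users revise their charges with each fluctuation. We ask how much utility is lost if the charges stay fixed, and whether proportional fairness is then still the right criterion.

Section 2 sets up the model. The loss studied there differs from the loss due to strategic bidding, which Johari and Tsitsiklis [6] bound by a factor $4/3$, and which later mechanisms reduce further (see [1]). Our users take prices as given, and lose because one number cannot express an attitude to variation in rate. Phade and Anantharam [9] extend the decomposition of [8] to lotteries over rates, but each of their users submits a vector of charges. Joseph *et al.* [7] and Yaylali and Kalogerias [12] allocate fluctuating resources when attitudes to variation are specified in the objective. We know of no earlier bound for a single charge and unknown utilities.

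Section 3 examines proportional fairness applied in each state separately. For $\rho\ge2$ its worst-case loss is a factor $\rho$, which is no better than the guarantee obtained by discarding all capacity above the minimum. For $\rho$ near $1$ it does worse than that: fluctuations of relative size $\varepsilon$ can cost a fraction of about $\sqrt\varepsilon/2$ of the utility.

Section 4 introduces a criterion whose loss is at most $K(\rho)$; for example, $K(100)\approx7.46$. A variant keeps a logarithmic bound when routes suffer occasional, arbitrarily deep outages. Two ideas are borrowed. The use of sums of smallest coordinates to approximate all symmetric concave objectives within a logarithmic factor comes from Goel and Meyerson [5]; see also [3]. The use of a minimax theorem to obtain approximate proportional fairness for unknown utilities appears, for voting, in Ebadian *et al.* [4]. Here each user has its own utility function, its weight is determined in equilibrium, and the factor is found exactly: Section 5 shows that no rule improves on $K(\rho)$.

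## 2 The model

We use the notation of [8]. There are finite sets $J$ of resources, $R$ of routes and $S$ of users. The $0$–$1$ matrix $A$ records the resources on each route, and the $0$–$1$ matrix $H$ records the one user that each route serves. Every user has a route and every route has a resource. Different routes may use the same resources.

The capacities $C_j(\omega)>0$ depend on a state $\omega$ in a finite probability space, each state having positive probability. A *network* is the triple $(H,A,C)$, including the law of $C$. The rates feasible in state $\omega$ form the set
$$X(\omega)=\{Hy:\ y\ge0,\ Ay\le C(\omega)\}.$$
A *plan* is a random vector $x$ with $x(\omega)\in X(\omega)$ for all $\omega$. It is *positive* if every $x_s(\omega)>0$. The plans form a compact convex set. Fix $\underline x,\bar x>0$ such that giving every user the constant rate $\underline x$ is a plan, and no plan has a rate above $\bar x$.

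Say that the network has *variability at most* $\rho$ if $\mathbb EC_j\le\rho\,C_j(\omega)$ for all $j$ and $\omega$. In that case, by averaging the flows,
$$\text{the constant vector }\mathbb Ez/\rho\text{ is a plan whenever }z\text{ is a plan.}\tag{1}$$

Utility functions are assumed *admissible*. This means that $U_s$ is continuous, increasing and strictly concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $U_s(0)=0$ and $U_s'(0+)=\infty$. The last condition excludes zero charges, as suggested in the corrected version of [8]. The benchmark is the following problem.

*SYSTEM*$(U,H,A,C)$:
$$\text{maximize}\quad W(x)=\sum_{s}\mathbb E\,U_s(x_s)\qquad\text{over plans }x.$$

Write $W^*$ for its value. By [8], this value is achieved in equilibrium if charges may depend on the state.

Suppose instead that user $s$ faces a random price $\lambda_s(\omega)>0$ and must choose one charge for all states.

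*USER*$_s[U_s;\lambda_s]$:
$$\text{maximize}\quad \mathbb E\,U_s(m_s/\lambda_s)-m_s\qquad\text{over }m_s\ge0.$$

The solution is positive. With $x_s=m_s/\lambda_s$, it is characterized by
$$m_s=\mathbb E\,[x_sU_s'(x_s)].\tag{2}$$

A *rule* assigns to each vector $m>0$ a non-empty set $\Phi(m)$ of positive plans. It may depend in any way on the network, but not on the utilities. An *equilibrium* is a pair $(m,x)$ such that $x\in\Phi(m)$ and (2) holds for all $s$. Its *loss* is $W^*/W(x)$. Write $M=\sum_sm_s$. Since $vU_s'(v)\le U_s(v)$, every equilibrium satisfies
$$M\le W(x).\tag{3}$$

**Lemma 1** *Let $F(x,m)$ be continuous, and convex in $x$, for positive plans $x$ and $m>0$. Suppose that the set $\Phi(m)$ of minimizers of $F(\cdot,m)$ is always non-empty, and that its members satisfy $x_s\ge c\,m_s/M$ for a constant $c>0$. Then an equilibrium exists.*

*Proof.* Put $B=\max_sU_s(\bar x)$ and $c'=c/(|S|B)$. Choose $\delta\in(0,\bar x]$ with $c'U_s'(\delta)\ge1$ for all $s$, and put $\eta=\min_s\delta U_s'(\bar x)$. Considering $v\le\delta$ and $v\ge\delta$ separately, we have
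$$\eta\le vU_s'(v)\le B\qquad\text{for }c'\eta\le v\le\bar x.$$
Hence the correspondence
$$(m,x)\mapsto\big\{(\mathbb E[x_sU_s'(x_s)])_{s\in S}\big\}\times\Phi(m)$$
maps $[\eta,B]^S\times\{\text{plans }x\ge c'\eta\}$ into itself. It has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium. □

In examples we shall use non-decreasing, concave, piecewise linear functions $U_s$, with $U_s(0)=0$ and with no corner at a value of $x_s$. This is harmless. Round off the corners, add $\eta\sqrt v$, and multiply by the constant that restores (2). The resulting functions are admissible and have the same equilibrium $(m,x)$. They converge uniformly on $[0,\bar x]$ to $U_s$ as the perturbation vanishes, so the losses converge too.

## 3 An example: proportional fairness in each state

The obvious rule takes $x(\omega)$ to maximize $\sum_sm_s\log x_s$ over $X(\omega)$. Equivalently,
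$$\sum_s m_s\frac{v_s}{x_s(\omega)}\le M\qquad\text{for all }v\in X(\omega).\tag{4}$$
Taking $v_s=\underline x$ shows that Lemma 1 applies, with $F=-\mathbb E\sum_sm_s\log x_s$. If the variability is at most $\rho$, then (1) and (4) give
$$\sum_sm_s\,\mathbb Ez_s\;\mathbb E[1/x_s]\le\rho M\qquad\text{for every plan }z.\tag{5}$$
The next lemma converts (5) into a bound on utility. For $t\ge0$ let
$$\gamma(t)=1+\max_{0\le u\le1}(u-tu^2).$$

**Lemma 2** *Let $U$ be admissible, let $\xi$ be a positive random variable, and put $m=\mathbb E[\xi U'(\xi)]$. For all $v,t\ge0$,*
$$U(v)\le\gamma(t)\big(\mathbb EU(\xi)-m\big)+mv\,\mathbb E[1/\xi]+tm\big(\mathbb E\xi\;\mathbb E[1/\xi]-1\big).\tag{6}$$

*Proof.* Replace $U$ by the minimum of its tangents at the values of $\xi$. This does not lower the left side or alter the right side. The new function is a non-negative combination of $1$, $v$ and functions $\min(v,b)$, with each $b$ strictly between consecutive values of $\xi$. Both sides of (6) are linear in $U$. The inequality holds for $1$ and for $v$, because $\gamma(t)\ge1$ and $\mathbb E\xi\,\mathbb E[1/\xi]\ge1$.

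By scaling, it remains to treat $U(v)=\min(v,1)$. The right side is affine and non-decreasing in $v$, and non-negative at $0$, so we need only check $v=1$. Let $p=\mathbb P(\xi<1)$ and $q=1-p$. Let $a_0<1<a_1$ be the conditional means of $\xi$ below and above $1$, and put $u=p(1-a_0/a_1)$. Then $m=pa_0$ and $\mathbb EU(\xi)-m=q$. Jensen's inequality gives $\mathbb E[1/\xi]\ge p/a_0+q/a_1$, whence
$$m\,\mathbb E[1/\xi]\ge p-qu,\qquad m\big(\mathbb E\xi\,\mathbb E[1/\xi]-1\big)\ge a_1qu^2\ge qu^2.$$
The right side of (6) is therefore at least $p+q(\gamma(t)-u+tu^2)\ge1$. □

Let $\Lambda(\rho)$ be the supremum of the loss under this rule, taken over networks of variability at most $\rho$, admissible utilities and equilibria.

**Theorem 1** *For $\rho\ge2$, $\Lambda(\rho)=\rho$. As $\varepsilon\downarrow0$,*
$$\Lambda(1+\varepsilon)=1+\tfrac12\sqrt\varepsilon+O(\varepsilon).$$

*Proof.* Let $z$ solve *SYSTEM*, so that $W^*\le\sum_sU_s(\mathbb Ez_s)$. Sum (6) over users, with $v=\mathbb Ez_s$ and $\xi=x_s$, and apply (5) to both $z$ and $x$. We obtain
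$$W^*\le\gamma(t)\big(W(x)-M\big)+\big(\rho+t(\rho-1)\big)M.$$
By (3), the loss is at most the larger of the two coefficients. The choice $t=0$ gives $\max(2,\rho)$. For $\rho=1+\varepsilon$, the choice $t=1/(2\sqrt\varepsilon)$ gives at most $1+\frac12\sqrt\varepsilon+\varepsilon$, since $\gamma(t)\le1+1/(4t)$.

Both lower bounds use $n$ resources, one route per user, and a state $\omega$ uniform on $\{1,\dots,n\}$, in which resource $\omega$ is degraded. Recall from [8] that rates $x_s=m_s/\sum_{j\in s}\mu_j$, with $\mu>0$, satisfy (4) if they fill every resource.

For the first bound fix $1<\rho'<\rho$. For each $i$ there is a long user, who uses every resource except $i$ and pays $1$. There is also a short user, who uses only resource $i$ and pays $d=(\rho'-1)/\sqrt n$. In state $\omega$ set $\mu_\omega=n$ and $\mu_j=1/\sqrt n$ for $j\ne\omega$, and define the capacities to be the resulting loads.

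Long user $\omega$ then has rate $b=\sqrt n/(n-1)$, and the other long users have rate $a=(n+(n-2)/\sqrt n)^{-1}$. As $n\to\infty$,
$$C_\omega(\omega)=(n-1)a+d/n\to1,\qquad C_j(\omega)=(n-2)a+b+\rho'-1\to\rho'\quad(j\neq\omega).$$
Thus the variability is eventually at most $\rho$. Give each user the linear utility of slope $m_s/\mathbb Ex_s$, so that (2) holds and $W(x)=M\sim n$. A long user's slope is $n/((n-1)a+b)\sim n$. Serving only long user $\omega$ in state $\omega$ therefore yields utility $(\rho'+o(1))n$. Letting $\rho'\uparrow\rho$ gives $\Lambda(\rho)\ge\rho$.

For the second bound take $\varepsilon<1$, and let resource $\omega$ have capacity $1$ and the others capacity $1+\varepsilon$. User $0$ uses every resource, and user $j$ uses only resource $j$. For $0<a<\varepsilon$, and $j\ne0,\omega$, set
$$x_0=1-a,\quad x_\omega=a,\quad x_j=\varepsilon+a,\qquad\mu_\omega=1,\quad\mu_j=\frac a{\varepsilon+a}.$$
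These rates satisfy (4) when each short user pays $a$ and user $0$ pays $(1-a)\lambda_0$, where $\lambda_0=1+(n-1)a/(\varepsilon+a)$. Condition (2) holds for $U_0(v)=\lambda_0v$ and $U_j(v)=n\min(v,\varepsilon)$.

Compare with the plan that gives $1-\varepsilon$ to user $0$ and $\varepsilon$ to every other user. Letting $a\downarrow0$,
$$\Lambda(1+\varepsilon)\ge\frac{1-\varepsilon+n^2\varepsilon}{1+n(n-1)\varepsilon}=1+\frac{(n-1)\varepsilon}{1+n(n-1)\varepsilon}.$$
Now take $n=\lceil\varepsilon^{-1/2}\rceil$. □

## 4 An alternative criterion

Condition (4) compares two rates through their ratio. We look for a substitute for this ratio when both rates are random and the user's utility is unknown.

For a random variable $\xi\ge0$ with quantile function $Q_\xi$, let
$$T_\xi(u)=\frac1u\int_0^uQ_\xi(t)\,dt=\min\{\mathbb E[w\xi]:\ 0\le w\le1/u,\ \mathbb Ew=1\},\qquad0<u\le1,$$
and let $T_\xi(0)=\min\xi$. This is the mean rate over the worst fraction $u$ of the time, a form of conditional value-at-risk [10]. It is non-decreasing and Lipschitz in $u$, with $T_\xi(1)=\mathbb E\xi$. As a function of $\xi$ it is non-decreasing and concave, and $T_{a\xi+b}=aT_\xi+b$ for constants $a,b\ge0$.

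For $\zeta\ge0$ and $\xi>0$ define
$$G(\zeta,\xi)=\frac{T_\zeta(0)}{T_\xi(0)}+\int_0^1\frac{T_\zeta'(u)}{T_\xi(u)}\,du.\tag{7}$$
Integration by parts gives a second expression,
$$G(\zeta,\xi)=\frac{T_\zeta(1)}{T_\xi(1)}+\int_0^1T_\zeta(u)\frac{T_\xi'(u)}{T_\xi(u)^2}\,du.\tag{8}$$
Note that $G(a\zeta,b\xi)=(a/b)G(\zeta,\xi)$ for $a,b>0$. The new rule asks the network to solve the following problem.

*NETWORK*$^*[H,A,C;m]$:
$$\text{minimize}\quad F(x,m)=\max_{\text{plans }z}\ \sum_sm_s\,G(z_s,x_s)\qquad\text{over positive plans }x.$$

Neither the utilities nor $\rho$ appear in this problem. If there is only one state, then $G(z_s,x_s)=z_s/x_s$. In that case $F\ge M$, with equality precisely when (4) holds, so we recover proportional fairness per unit charge.

For $\rho\ge1$ and $0<\theta\le1$ put
$$I(\theta,\rho)=\int_0^1\frac{dt}{(1-\theta)t+\theta/\rho},\qquad K(\rho)=\min_{0<\theta\le1}I(\theta,\rho).$$
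With $h=(1-\theta)/\theta$ we have $I=(1+1/h)\log(1+\rho h)$, the case $\theta=1$ being the limit $h\downarrow0$. This gives the expression in the abstract.

The function $K$ is non-decreasing. For $\rho\le2$, Jensen's inequality gives $I(\theta,\rho)\ge\rho=I(1,\rho)$, so $K(\rho)=\rho$. As $\rho\to\infty$,
$$K(\rho)=\log\rho+\log\log\rho+1+o(1).$$
For the upper estimate take $h=\log\rho$. For the lower estimate, $I\ge2\log(1+\rho/2)$ when $h\le1$, while for $h\ge1$
$$I\ge\log\rho+\log h+h^{-1}\log\rho\ge\log\rho+\log\log\rho+1.$$

**Lemma 3**

(i) *$G$ is continuous. It is concave and non-decreasing in $\zeta$, and convex and non-increasing in $\xi$.*

(ii) *If $T_\xi\ge(1-\theta)T_\zeta+\theta\,\mathbb E\zeta/\rho$ on $[0,1]$, then $G(\zeta,\xi)\le I(\theta,\rho)$.*

(iii) *If $U$ is admissible and $m=\mathbb E[\xi U'(\xi)]$, then*
$$\mathbb EU(\zeta)\le\mathbb EU(\xi)-m+m\,G(\zeta,\xi).$$

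*Proof.* (i) The assertions about $\xi$ follow from (7), since $T_\zeta'\ge0$ and $1/T_\xi(u)$ is convex and non-increasing in $\xi$. The assertions about $\zeta$ follow from (8), since $T_\xi'\ge0$. For continuity, note that $Q_\xi$ depends continuously on $\xi$ in the uniform norm, and that $T_\xi'(u)=(Q_\xi(u)-T_\xi(u))/u$ vanishes for $u$ below the least probability of a state.

(ii) The case $\zeta=0$ is trivial, so scale to make $\mathbb E\zeta=1$. The function $\phi(t)=((1-\theta)t+\theta/\rho)^{-1}$ is non-increasing, and $1/T_\xi\le\phi(T_\zeta)$. With $t_0=T_\zeta(0)$, expression (7) gives
$$G(\zeta,\xi)\le t_0\phi(t_0)+\int_{t_0}^1\phi(t)\,dt\le\int_0^1\phi(t)\,dt.$$

(iii) Cut off the integral in (7) at $u$, and replace each denominator by $T_\xi(u)$, which is at least as large. This shows that $G(\zeta,\xi)\ge T_\zeta(u)/T_\xi(u)$, that is,
$$\int_0^uQ_\zeta\le G(\zeta,\xi)\int_0^uQ_\xi\qquad\text{for all }u.\tag{9}$$
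The rest is the usual majorization argument. Put $\sigma(v)=U(v)-vU'(v)$ and $w=U'(Q_\xi)$. By concavity, $U(Q_\zeta)\le\sigma(Q_\xi)+wQ_\zeta$. The first term integrates to $\mathbb EU(\xi)-m$. The function $w$ is a positive non-increasing step function, and hence a positive combination of indicators of intervals $[0,u]$. So (9) gives
$$\int_0^1wQ_\zeta\le G(\zeta,\xi)\int_0^1wQ_\xi=m\,G(\zeta,\xi).\qquad\square$$

By (i), *NETWORK*$^*$ is a convex optimization problem. We shall use Sion's theorem [11] in the following form. Suppose a continuous function is convex in $x$ on a convex set, and concave in $z$ on a compact convex set. Then $\inf_x\max_z=\max_z\inf_x$.

**Theorem 2** *Suppose the network has variability at most $\rho$. Then NETWORK$^*$ has a solution for every $m>0$. Let $\Phi(m)$ be its set of solutions. For any admissible utilities an equilibrium exists, and every equilibrium satisfies*
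$$W^*-W(x)\le(K(\rho)-1)M.$$
*In particular, its loss is at most $K(\rho)$.*

*Proof.* Let $\theta$ attain $K(\rho)$. Given a plan $z$ and $0<\eta<1$, set
$$x_s=(1-\eta)\big((1-\theta)z_s+\theta\,\mathbb Ez_s/\rho\big)+\eta\,\underline x.$$
By (1), this is a positive plan. Lemma 3(ii), applied to $x_s/(1-\eta)$, gives $G(z_s,x_s)\le K(\rho)/(1-\eta)$ for every $s$. Letting $\eta\downarrow0$ and using Sion's theorem,
$$\inf_xF(x,m)=\max_z\inf_x\sum_sm_sG(z_s,x_s)\le K(\rho)M.\tag{10}$$

The choice $z_s=\underline x$ shows that
$$F(x,m)\ge\sum_s\frac{m_s\,\underline x}{\min_\omega x_s(\omega)}.\tag{11}$$
Thus the sublevel sets of $F(\cdot,m)$ are compact, and the infimum is attained. By (10) and (11), every minimizer has $x_s\ge\underline x\,m_s/(K(\rho)M)$. Since $F$ is continuous, Lemma 1 provides an equilibrium.

Finally, let $(m,x)$ be any equilibrium and let $z$ solve *SYSTEM*. Summing Lemma 3(iii) over users gives
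$$W^*\le W(x)-M+F(x,m).\tag{12}$$
The conclusions follow from (10) and (3). □

The criterion keeps the sub-user property of [8]. Split a user who pays $m_s$ into sub-users with the same routes, who pay $\alpha_im_s$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. If $\zeta=\sum_i\zeta_i$ and $\xi=\sum_i\xi_i$, then homogeneity and Lemma 3(i) give
$$\sum_i\alpha_iG(\zeta_i,\alpha_i\xi)\le G(\zeta,\xi)\le\sum_i\alpha_iG(\alpha_i\zeta,\xi_i).$$
By the first inequality, dividing the user's rate in the proportions $\alpha_i$ does not increase $F$. By the second, no division decreases it. Hence proportional division of a solution is again a solution, with the same value.

In particular, suppose there is a single resource. Then all users are sub-users of one, for whom $x=C$ is optimal. So the familiar allocation $x_s=m_sC/M$ solves *NETWORK*$^*$, with value
$$M\,G(C,C)=M\big(1+\log(\mathbb EC/\min C)\big).$$
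By (12), *proportional sharing of a single resource has loss at most $1+\log\rho$.*

One rare outage can make the variability enormous, so it is useful to have a version of Theorem 2 that tolerates outages. Given $\rho\ge1$, call a route *impaired* in state $\omega$ if it contains a resource with $C_j(\omega)<\mathbb EC_j/\rho$.

**Theorem 3** *Suppose each route is impaired with probability at most $1/4$. For every $\varepsilon>0$ there is a rule under which, for any admissible utilities, an equilibrium exists and every equilibrium has loss at most $K(2\rho)+\varepsilon$.*

*Proof.* Define $\tilde G$ by (7) with $0$ replaced by $1/2$ throughout. Lemma 3(i), (ii) and inequality (9) hold for $\tilde G$ with the same proofs, with $u$ restricted to $[1/2,1]$.

In the proof of (iii), take the tangent at $Q_\xi(\max(u,1/2))$ instead of at $Q_\xi(u)$. Since $\sigma$ is non-negative and increasing, the intercepts integrate to at most $2\mathbb E\sigma(\xi)$. The slopes are at most $U'(Q_\xi)$, and form a positive combination of indicators of intervals $[0,u]$ with $u\ge1/2$. Hence
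$$\mathbb EU(\zeta)\le2\big(\mathbb EU(\xi)-m\big)+m\,\tilde G(\zeta,\xi).\tag{13}$$

Use the rule *NETWORK*$^*$ with $\tilde G+\eta^2G$ in place of $G$, where $0<\eta<1$. Given a plan $z=Hy$, send flow $\mathbb Ey_r/\rho$ along each unimpaired route $r$, and nothing along the impaired routes. This respects all capacities, and so defines a plan $f$. Now $T$ is superadditive, and for $u\ge1/2$ it is at least $1/2$ on the indicator of an event of probability at least $3/4$. Therefore $T_{f_s}(u)\ge\mathbb Ez_s/(2\rho)$ for $u\ge1/2$.

Let $\theta$ attain $K(2\rho)$, and put $x_s=(1-\eta)((1-\theta)z_s+\theta f_s)+\eta\underline x$. Then
$$\tilde G(z_s,x_s)\le\frac{K(2\rho)}{1-\eta},\qquad G(z_s,x_s)\le\frac{\bar x}{\eta\,\underline x}.$$
By Sion's theorem the network's problem has value at most $\kappa M$, where $\kappa=K(2\rho)/(1-\eta)+\eta\bar x/\underline x$. Inequality (11) holds with a factor $\eta^2$ on the right, so solutions and equilibria exist as before. Since $\kappa\ge K(2)=2$, inequality (13) gives, at any equilibrium,
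$$W^*\le2(W(x)-M)+\kappa M\le\kappa W(x).$$
Take $\eta$ small. □

## 5 A bound for all rules

We now show that the factors $K(\rho)$ and $1+\log\rho$ are best possible. The idea is to offer capacity in bursts of $n$ widely separated sizes. Each user values bursts only up to a certain size, and its charge does not reveal which.

Fix integers $n,L\ge2$, and positive numbers $g_1,\dots,g_n$ with sum $1$. Let $p_1,\dots,p_n$ be probabilities with $p_k$ proportional to $L^{-2k}$. Consider a network with users $1,\dots,N$, in which each user has a random *level* $\ell_s(\omega)\in\{1,\dots,n\}$, with $\mathbb P(\ell_s=k)=p_k$.

For $i=1,\dots,n$, say that user $s$ has *type $k$ under shift $i$* if $k\equiv s+i\pmod n$. For such a user put
$$z^i_s=\frac{ng_k}{p_k}\,\mathbf 1\{\ell_s=k\}.$$

**Lemma 4** *Suppose that $z^1,\dots,z^n$ are plans. Let $x$ be a positive plan with*
$$\frac1N\sum_s\mathbb E[x_s;\ \ell_s\le k]\le\tau_k\le1,\qquad k=1,\dots,n.$$
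*Put $\delta=(\log L)^{-1/2}$. Then there are piecewise linear utilities, of the kind allowed in Section 2, that satisfy (2) with every $m_s=1$, and for which*
$$\frac{W^*}{W(x)}\ge\frac1{1+2n\delta}\sum_{k=1}^n\frac{g_k}{\tau_k+2n/L+\delta}.\tag{14}$$

*Proof.* Let $\pi(b)=N^{-1}\sum_s\mathbb P(x_s>b)$, so that $\int_0^\infty\pi(b)\,db\le1$. For each $k$ there is a point $b_k\in[n/p_k,\,nL/p_k]$, not a value of any $x_s$, such that
$$b_k\pi(b_k)\le2/\log L=2\delta^2.$$
Otherwise the integral of $\pi$ over this interval would be at least $2$.

Put $\beta_{sk}=\mathbb E[x_s;\ x_s<b_k]$. Separating the levels up to $k$ from those above $k$,
$$\frac1N\sum_s\beta_{sk}\le\tau_k+b_k\sum_{j>k}p_j\le\tau_k+\frac{nL}{L^2-1}\le\tau_k+\frac{2n}L.\tag{15}$$

Under shift $i$, give a user $s$ of type $k$ the utility
$$U_s(v)=\frac{\min(v,b_k)+\delta v/\mathbb Ex_s}{\beta_{sk}+\delta},$$
and write $W_i$ for the resulting aggregate utility. Then $\mathbb E[x_sU_s'(x_s)]=1$ and $\mathbb EU_s(x_s)\le1+b_k\mathbb P(x_s>b_k)/\delta$. So for every shift
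$$\frac{W_i(x)}N\le1+\frac1\delta\sum_kb_k\pi(b_k)\le1+2n\delta.$$

Since $ng_k/p_k\le b_k$, we also have $\mathbb EU_s(z_s^i)\ge ng_k/(\beta_{sk}+\delta)$. Each user takes each type under exactly one shift, and hence
$$\frac1n\sum_i\frac{W_i(z^i)}N\ge\sum_kg_k\,\frac1N\sum_s\frac1{\beta_{sk}+\delta}.$$
Apply Jensen's inequality and (15) to the right side, and choose a shift that does at least as well as the average. □

The next lemma lets us specify a network through its feasible sets. Call a subset of $\mathbb R_+^S$ *down-closed* if it contains every non-negative vector lying below one of its members.

**Lemma 5** *Let $\rho\ge1$. Let the sets $X(\omega)\subset\mathbb R_+^S$ be down-closed polytopes with rational vertices and non-empty interiors, such that $X(\omega)\subset\rho X(\omega')$ for all $\omega,\omega'$. Then they are the feasible sets of a network in which each capacity takes at most two values, in the ratio $\rho$.*

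*Proof.* Within the orthant, each $X(\omega)$ is described by finitely many inequalities $\sum_sa_sx_s\le c$, with non-negative integers $a_s$, not all zero, and $c>0$. For each such inequality create a group of $D=\max_sa_s$ resources. Give each of them capacity $c/D$ in state $\omega$, and $\rho c/D$ in the other states. A route for user $s$ is any choice, from every group, of the corresponding number $a_s$ of resources. Routes are non-empty because the polytopes are bounded.

Under any routing, the total load on a group is $\sum_sa_sx_s$. Spreading each user's rate uniformly over its routes equalizes the loads within all groups at once. The feasible set in state $\omega$ is therefore
$$X(\omega)\cap\bigcap_{\omega'\ne\omega}\rho X(\omega')=X(\omega).\qquad\square$$

**Theorem 4** *Let $\rho\ge1$ and $\varepsilon>0$.*

(i) *There is a network on which every rule has, for some admissible utilities, an equilibrium with loss at least $K(\rho)-\varepsilon$. Its capacities satisfy $\max_\omega C_j\le\rho\min_\omega C_j$, so its variability is at most $\rho$.*

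(ii) *There is a single resource of variability at most $\rho$ on which every rule has, for some admissible utilities, an equilibrium with loss at least $1+\log\rho-\varepsilon$.*

*Proof.* The case $\rho=1$ is trivial, so let $\rho>1$. In each part we apply Lemma 4 to an arbitrary $x\in\Phi(1,\dots,1)$, and then smooth the utilities as in Section 2.

(i) For $1\le\rho'\le\rho$ we have $I(\theta,\rho)\le(\rho/\rho')I(\theta,\rho')$, so it is enough to treat rational $\rho$. Take $g_k=1/n$ and $N=n\sum_kL^{2(n-k)}$. Identify both the users and the states with the integers modulo $N$, the states being equally likely. Partition these integers into consecutive intervals $B_1,\dots,B_n$, of lengths $Np_k=nL^{2(n-k)}$. Set $\ell_s(\omega)=k$ when $s+\omega\in B_k$.

Define
$$\Delta=\Big\{v\ge0:\sum_sv_s\le N\Big\},\qquad Y(\omega)=\Big\{v\ge0:\sum_{s:\,\ell_s(\omega)\le k}v_s\le\frac{Nk}n\ \text{ for all }k\Big\}.$$
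Let $X(\omega)$ be the convex hull of $Y(\omega)$ and $\Delta/\rho$. It is a down-closed rational polytope, and $\Delta/\rho\subset X(\omega)\subset\Delta$. Lemma 5 thus supplies a network with these feasible sets.

In any state and under any shift, exactly $Np_k/n$ users have both level $k$ and type $k$. Under $z^i$ they receive a total rate $N/n$. Hence $z^i(\omega)\in Y(\omega)$, and each $z^i$ is a plan.

Write $x(\omega)$ as a convex combination of a point of $Y(\omega)$ and a point of $\Delta/\rho$, and let $\theta\in[0,1]$ be the expected weight on the latter. The hypothesis of Lemma 4 holds with
$$\tau_k=(1-\theta)k/n+\theta/\rho.$$
Put $\eta=1/n+2n/L+\delta$. The sum in (14) is at least
$$\int_0^1\frac{dt}{(1-\theta)t+\theta/\rho+\eta}=\frac1{1+\rho\eta}\,I\Big(\frac{\theta+\rho\eta}{1+\rho\eta},\,\rho\Big)\ge\frac{K(\rho)}{1+\rho\eta}.$$
This bound does not depend on $x$. Choose $n$ large, and then $L$ large.

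(ii) Take $N=n$ users and states $k=1,\dots,n$ with probabilities $p_k$. In state $k$ let every user have level $k$, and let the capacity be $ng_k/p_k$. Choose $g_1=1/\rho$ and $g_k=(1-1/\rho)/(n-1)$ for $k\ge2$. The mean capacity is $n$, and for large $L$ every value of the capacity is at least $n/\rho$.

Under each shift there is one user of each type, so every $z^i$ is a plan. The hypothesis of Lemma 4 holds with $\tau_k=g_1+\dots+g_k$. As $L\to\infty$, the right side of (14) tends to $\sum_kg_k/\tau_k$. As $n\to\infty$, this tends to
$$1+\int_{1/\rho}^1\frac{d\tau}\tau=1+\log\rho.\qquad\square$$

## 6 Concluding remarks

When price-taking users fix their charges in advance, the least loss that a rule can guarantee for all networks of variability at most $\rho$, and all equilibria, is exactly $K(\rho)$. For a single resource it is $1+\log\rho$, and proportional sharing attains it. In general networks, proportional fairness applied state by state can lose a factor $\rho$. The logarithmic bound is recovered by judging fairness on the distribution of each user's rate.

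Several questions remain. We have not found $\Lambda(\rho)$ exactly for $1<\rho<2$. The networks of Theorem 4(i) are very large and have many routes per user, so restricted topologies may allow smaller constants. Theorem 4 concerns the worst equilibrium, and leaves open how good the best one can be. Finally, *NETWORK*$^*$ uses the law of the capacities. It would be interesting to know whether a distributed algorithm, in the manner of [2], could solve it from observed rates and congestion signals alone.
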